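# An Impossibility Theorem for Memoryless Adaptive Weights in the Hybrid Extragradient Viscosity Approximation Method

Claude

*Autonomous unpublished manuscript*

We ask whether the prescribed weights of the hybrid extragradient viscosity method can be replaced by convex weights computed from the current iteration alone. The other parameters are fixed. The rule may use the current iterate, the intermediate points and the operator values. It must be invariant under orthogonal transformations and continuous away from fixed points. We prove that, in an infinite-dimensional Hilbert space, every such rule fails to converge strongly for some solvable problem and some initial point. When the extragradient correction is removed, a known adaptive rule succeeds from every initial point. Consequently, for $L$-Lipschitz quasi-nonexpansive mappings with the demiclosedness property, a successful rule of this kind exists exactly when $L\le1$.

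## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, with metric projection $P_C$. We write $\operatorname{Fix}(T)$ for the fixed point set of a mapping $T$. We use the following notions.

(1) A mapping $T$ is *nonexpansive* if $\|Tx-Ty\|\le\|x-y\|$ for all $x,y$. It is *quasi-nonexpansive* if it has a fixed point and this inequality holds whenever $y\in\operatorname{Fix}(T)$.

(2) A mapping $B:C\to H$ is *$\beta$-inverse-strongly monotone* if $\langle Bx-By,x-y\rangle\ge\beta\|Bx-By\|^2$ for all $x,y$. The set $VI(C,B)$ consists of all $u\in C$ with $\langle Bu,v-u\rangle\ge0$ for every $v\in C$.

(3) For $F:C\times C\to\mathbb R$, the set $EP(F)$ consists of all $u\in C$ with $F(u,\cdot)\ge0$. We assume that $F$ is monotone, vanishes on the diagonal, is upper hemicontinuous in its first variable, and is convex and lower semicontinuous in its second. For fixed $r>0$, the resolvent $Jx$ is the unique $u\in C$ such that $rF(u,v)+\langle v-u,u-x\rangle\ge0$ for all $v\in C$. It is firmly nonexpansive, and $\operatorname{Fix}(J)=EP(F)$ [2].

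(4) Let $T_1,T_2,\dots:C\to C$ be nonexpansive with a common fixed point, and let $\mu_j>0$ with $\sup_j\mu_j<1$. Put $U_{n,n+1}=I$, $U_{n,j}=\mu_jT_jU_{n,j+1}+(1-\mu_j)I$ and $W_n=U_{n,1}$. Each $U_{n,j}$ converges pointwise as $n\to\infty$, and $W=\lim_nW_n$ satisfies $\operatorname{Fix}(W)=\bigcap_j\operatorname{Fix}(T_j)$ [3].

The problem is to find a point of
$$\Theta=\bigcap_j\operatorname{Fix}(T_j)\cap EP(F)\cap VI(C,B).$$
Jaiboon and Kumam [1] combined Korpelevich's extragradient step [4] with $W$-mappings and a viscosity term. For the zero contraction, the identity as strongly positive operator, and constant inner parameters $\lambda>0$ and $\alpha\in[0,1)$, their method reads
$$
\begin{aligned}
u_n&=Jx_n,\qquad y_n=P_C(u_n-\lambda Bu_n),\\
k_n&=\alpha u_n+(1-\alpha)P_C(u_n-\lambda By_n),\\
x_{n+1}&=(1-\epsilon_n-\gamma_n)x_n+\gamma_nWk_n,
\end{aligned}\tag{1.1}
$$
where $x_1$ is arbitrary. The viscosity weight $\epsilon_n$ is the weight of the anchor $0$. We have written $W$ in place of $W_n$; the two coincide in all our counterexamples. The step-size condition of [1] asks both that $\inf\lambda_n>0$ and that $\lambda_n\to0$, and we retain the first requirement.

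The weights in [1] are prescribed in advance, with $\epsilon_n\to0$ and $\sum\epsilon_n=\infty$. However, Section 4 of [1] also proposes the time-independent iteration
$$u_n=\operatorname{prox}_h(u_{n-1}/2),\tag{1.2}$$
and asserts strong convergence to the minimum norm minimizer of a convex function $h$. For $h(x)=(x-1)^2/2$ on $\mathbb R$ the limit is $2/3$, so the assertion is false. It nevertheless suggests a question: *can (1.1) be made time-independent by letting the current iteration choose the weights?*

For prescribed weights, Halpern [5] showed that the two conditions on $\epsilon_n$ are necessary. Without a viscosity term, convergence may be only weak, as Genel and Lindenstrauss [6] and Güler [7] showed. Recently, Bauschke and Tung [8] obtained further examples from a Gaussian curve. None of these results excludes adaptive weights.

On the other hand, He, Xu, Dong and Mei [9] proved that, for every nonexpansive $S:H\to H$ with a fixed point, the iteration
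$$x_1=0,\qquad x_{n+1}=\frac{\nu_n}{1+\nu_n}Sx_n,\qquad \nu_n=\frac{\|Sx_n\|^2-\|x_n\|^2}{\|x_n-Sx_n\|^2},\tag{1.3}$$
converges strongly to a fixed point. He and Dong [10] studied adaptive weights when the initial point differs from the anchor. These arguments use nonexpansiveness, which the extragradient step can lack even for inverse-strongly monotone operators [11]. With prescribed weights, this is no obstacle to strong convergence, as Maingé showed [12].

In this paper, we show that it is an obstacle for the following class of adaptive rules.

**Definition 1.1.** A *feedback rule* is a pair of functions $\epsilon,\gamma:H^7\to[0,1]$ with $\epsilon+\gamma\le1$ such that:

- (R1) their values do not change when one orthogonal operator of $H$ is applied to all seven arguments;
- (R2) they are continuous at every point whose first and last entries differ.

The rule generates (1.1) by taking for $\epsilon_n,\gamma_n$ its values at the *record*
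$$(x_n,\ u_n,\ Bu_n,\ y_n,\ By_n,\ k_n,\ Wk_n).$$

Thus the weights may depend on all norms and inner products of these vectors, and on the fixed parameters. They may be singular at solutions, as in (1.3).

We prove that in infinite dimensions every feedback rule fails from some initial point, even if any point of $\Theta$ is accepted as a limit. The proof exploits a conflict. To avoid stationary points and invariant circles, a rule must allow $\|x_n\|$ to grow in certain configurations. The same configurations then occur along a bounded orbit with no strongly convergent subsequence.

## 2. Preliminaries

We use the demiclosedness principle and standard facts on averaged and proximal mappings from [13]. Given $\kappa>0$, put
$$q(x,a)=\langle x,a\rangle-\kappa\|a\|^2.$$
Call a subset of $H\times H$ *compatible* if $q(x-x',a-a')\ge0$ for any two of its elements $(x,a)$ and $(x',a')$.

**Lemma 2.1.** *Every compatible set is contained in the graph of a $\kappa$-inverse-strongly monotone mapping $G:H\to H$. For such a mapping, $I-tG$ is nonexpansive when $0\le t\le2\kappa$.*

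*Proof.* We have $\|x-2\kappa a\|^2=\|x\|^2-4\kappa q(x,a)$. Hence $x\mapsto x-2\kappa a$ is well defined and nonexpansive on the first coordinates of the set. By the Kirszbraun–Valentine theorem [14], it has a nonexpansive extension $N:H\to H$. Take $G=(I-N)/(2\kappa)$. Then $I-tG$ is a convex combination of $I$ and $N$. ∎

The next lemma modifies the Gaussian curve of [8] by adding a slow drift in one further direction.

**Lemma 2.2.** *Every infinite-dimensional Hilbert space contains a $C^2$ curve $\omega$, defined on $[4,\infty)$, with $\|\omega\|=1$, $0<\|\omega'\|\le1$ and $\omega''$ bounded, such that for $4\le s\le t$ and $\delta=\min\{1,t-s\}$,*
$$\|\omega(s)-\omega(t)\|^2\ge\delta^2/5,\tag{2.1}$$
$$\langle e^{-t}\omega'(t)-e^{-s}\omega'(s),\ \omega(s)-\omega(t)\rangle\ge\frac{e^{-s}\delta^2}{15s^2}.\tag{2.2}$$

*Proof.* It suffices to work in $\mathbb R\oplus L^2(\mathbb R)$. Put
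$$\psi_s(\xi)=\pi^{-1/4}e^{-(\xi-s)^2/2},\qquad \phi_s=\frac\pi4+\frac1s,\qquad \omega(s)=(\cos\phi_s,\ \sin\phi_s\,\psi_s).$$
Then $\langle\psi_s,\psi_t\rangle=K(t-s)$, where $K(v)=e^{-v^2/4}$. Also $\|\omega'(s)\|^2=s^{-4}+\frac12\sin^2\phi_s$, and $\omega''$ is bounded. Writing $K=K(t-s)$, we have $1-K\ge\delta^2/5$ and
$$\Gamma(s,t):=\langle\omega(s),\omega(t)\rangle=\cos(\phi_s-\phi_t)-\sin\phi_s\sin\phi_t\,(1-K).$$
Since $\pi/4<\phi_t\le\phi_s<\pi/3$, this gives (2.1). The left side of (2.2) is $e^{-s}\partial_s\Gamma+e^{-t}\partial_t\Gamma$, which equals
$$
\begin{aligned}
&\Big(\frac{e^{-s}}{s^2}-\frac{e^{-t}}{t^2}\Big)\sin(\phi_s-\phi_t)+(e^{-s}-e^{-t})\sin\phi_s\sin\phi_t\,|K'(t-s)|\\
&\qquad+(1-K)\Big(\frac{e^{-s}}{s^2}\cos\phi_s\sin\phi_t+\frac{e^{-t}}{t^2}\sin\phi_s\cos\phi_t\Big).
\end{aligned}
$$
All terms are nonnegative, and $\cos\phi_s\sin\phi_t\ge1/3$. This proves (2.2). ∎

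The last two lemmas are needed only for the results following the main theorem. For $x\in H$, compute $u,y,k$ as in (1.1), and put
$$Sx=Wk,\qquad E(x)=\|x-u\|^2+\|u-y\|^2+\|k-Wk\|^2.$$

**Lemma 2.3.** *Let $0<\lambda<\beta$ and $\Theta\ne\emptyset$. There is $c_0>0$ such that*
$$\|Sx-p\|^2\le\|x-p\|^2-c_0E(x)\qquad(x\in H,\ p\in\Theta).\tag{2.3}$$
*If $\{z_j\}$ is bounded and $E(z_j)\to0$, then $z_j-Sz_j\to0$ and all weak cluster points of $\{z_j\}$ lie in $\Theta$.*

*Proof.* Firm nonexpansiveness gives $\|u-p\|^2\le\|x-p\|^2-\|x-u\|^2$. Korpelevich's estimate (see [1, (3.14) and (3.37)]) gives
$$\|k-p\|^2\le\|u-p\|^2-(1-\alpha)(1-\lambda^2/\beta^2)\|u-y\|^2.$$
Since $W$ is $\mu_1$-averaged, $\|Wk-p\|^2\le\|k-p\|^2-(\mu_1^{-1}-1)\|k-Wk\|^2$. These three inequalities yield (2.3). For the second assertion, use $\|k-u\|\le2\|u-y\|$ and apply demiclosedness to $J$, $P_C(I-\lambda B)$ and $W$. ∎

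**Lemma 2.4** (see the proof of [9, Theorem 3.1]). *Let $S:H\to H$ be any nonexpansive mapping with a fixed point, and let $x_{n+1}=(1-\epsilon_n)Sx_n$ with $\epsilon_n\in[0,1]$. Then $\{x_n\}$ is bounded. If $\epsilon_n\to0$ and $\|x_n-Sx_n\|=O(\epsilon_n)$, then it converges strongly to a fixed point.*

*Proof.* Let $z=P_{\operatorname{Fix}(S)}0$. Boundedness follows from $\|x_{n+1}-z\|\le(1-\epsilon_n)\|x_n-z\|+\epsilon_n\|z\|$. Under the additional hypotheses, $\|x_{n+1}-x_n\|=O(\epsilon_n)$, which settles the case $\sum\epsilon_n<\infty$. Otherwise, use
$$\|x_{n+1}-z\|^2\le(1-\epsilon_n)\|Sx_n-z\|^2+\epsilon_n\sigma_n,\qquad \sigma_n=2\langle -z,x_{n+1}-z\rangle.\tag{2.4}$$
Demiclosedness gives $\limsup\sigma_n\le0$. Since $\sum\epsilon_n=\infty$, it follows that $x_n\to z$. ∎

## 3. Main Results

In this section, we prove the impossibility theorem and then identify which features of (1.1) are responsible for it.

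**Theorem 3.1.** *Let $H$ be an infinite-dimensional real Hilbert space. Fix $\beta>0$, $\lambda>0$, $\alpha\in[0,1)$ and weights $\{\mu_j\}$ as above. Take $C=H$, $F=0$ and $T_j=I$ for $j\ge2$. For every feedback rule, there are a $\beta$-inverse-strongly monotone mapping $B:H\to H$, a nonexpansive mapping $T_1:H\to H$ and a point $x_1\in H$ such that:*

(i) *$\Theta\ne\emptyset$;*

(ii) *no subsequence of the sequence $\{x_n\}$ generated by (1.1) converges strongly to a point of $\Theta$.*

*Proof.* Suppose that some rule admits no such example. Put
$$\kappa=\max\{1,\ \beta/\lambda,\ 1/(2\mu_1)\},\qquad \tau=\frac1{4\kappa},\qquad \theta=1-\alpha\in(0,1].$$
Any two $\kappa$-inverse-strongly monotone mappings $G,D:H\to H$ define admissible data by
$$B=G/\lambda,\qquad T_1=I-D/\mu_1.$$
For these data, $J=I$, $W_n=W=I-D$ for all $n$, and $\Theta=G^{-1}(0)\cap D^{-1}(0)$. By Lemma 2.1, it suffices to prescribe $G$ and $D$ on compatible sets.

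Choose orthonormal vectors $e_1,\dots,e_6$. Let $H_0=\{e_3,e_4,e_5\}^\perp$, and put
$$a_*=\tau e_3+\tau e_4+15\kappa e_5,\qquad b_*=-\tfrac12\tau^3e_3-\tau^2e_4+(15\kappa-1)e_5.$$
To a triple $(x,g,\rho)$ with $x,g\in H_0$ and $\rho>0$, associate
$$a=\tfrac12g+\rho a_*,\quad b=\tfrac12g+\rho b_*,\quad c=g-\theta b,\quad y=x-a,\quad k=x-\theta b.\tag{3.1}$$
If $Gx=a$, $Gy=b$ and $Dk=c$, then the record at $x$ is
$$(x,\ x,\ a/\lambda,\ y,\ b/\lambda,\ k,\ x-g),\tag{3.2}$$
and the next iterate is $x^+=(1-\epsilon)x-\gamma g$. Since $\langle a_*,a_*-b_*\rangle\ge15\kappa$ and $\|a_*-b_*\|^2\le2$, we have
$$q(x-y,a-b)=q(a,a-b)=\rho^2q(a_*,a_*-b_*)\ge\rho^2.\tag{3.3}$$

We first test the rule on the triples with
$$x=Re_1,\qquad g=-\rho^{3/2}e_1-we_2\qquad(R\ge0,\ \rho>0,\ w\ge0).\tag{3.4}$$
Evaluate the rule at (3.2). As $g\neq0$, condition (R2) shows that $\epsilon$, $\gamma$ and
$$\Delta(R,\rho,w):=\|x^+\|-R$$
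are continuous functions of $(R,\rho,w)$. Moreover,
$$\max\{\langle a,e_1\rangle,\langle b,e_1\rangle,\langle c,e_1\rangle\}\le-\tfrac12\rho^{3/2}.\tag{3.5}$$
The rest of the proof has five steps.

**Step 1.** We claim that $\Delta(R,\rho,0)>0$ for all $R\ge0$ and $\rho>0$.

Suppose that $\Delta(R,\rho,0)=0$. Since $x^+$ is a nonnegative multiple of $e_1$, we get $x^+=x$. Put $p=te_1$. Then
$$q(x-p,a)=q(x,a)-t\langle a,e_1\rangle,$$
and similarly for $(y,b)$ and $(k,c)$. By (3.3) and (3.5), the sets
$$\{(x,a),(y,b),(p,0)\},\qquad\{(k,c),(p,0)\}$$
are compatible for large $t$. Extend them to $G$ and $D$, respectively. Then $p\in\Theta$, while the orbit of $x$ is constant and $Gx=a\ne0$. This contradicts our assumption.

Thus $\Delta(\cdot,\rho,0)$ has no zero. Since $\Delta(0,\rho,0)\ge0$, the claim follows by continuity.

**Step 2.** We claim that there are $\eta,\rho_0\in(0,1)$, depending only on $\kappa$ and $\theta$, such that
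$$\Delta(R,\rho,w)>0\qquad(1\le R\le2,\quad 0<\rho\le\rho_0,\quad 0\le w\le\eta\rho).\tag{3.6}$$

By Step 1 and continuity in $w$, it is enough to exclude $\Delta=0$ in this region. Put $\zeta=\eta+\sqrt{\rho_0}$ and assume $\zeta\le1$. In this step, implied constants depend only on $\kappa$.

Suppose that $\|x^+\|=R$. Then $\epsilon R\le\|g\|\le\zeta\rho$, and hence $\|x^+-x\|\le2\zeta\rho$. Let $d$ be the unit vector in the direction of
$$\tfrac12(x+x^+)-\rho e_3.$$
Then $\|d-e_1\|\le4\rho$ and $\langle x^+-x,d\rangle=0$.

Put $V=\operatorname{span}\{e_1,e_2,e_3\}$. Define a group of orthogonal operators $U_t$ as follows: $U_t$ rotates $V$ through the angle $t$ about the axis $d$, rotates $\operatorname{span}\{e_4,e_6\}$ through the same angle, and fixes the orthogonal complement of these two spaces. The points $x,x^+\in V$ have equal norms and equal components along $d$. Therefore $x^+=U_{t_0}x$ for some $t_0$.

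Let $P$ be the orthogonal projection onto $(V\cap d^\perp)\oplus\operatorname{span}\{e_4,e_6\}$. By the choice of $d$,
$$Px=P\big(\rho e_3+\tfrac12(x-x^+)\big),\qquad \|Px\|\le2\rho,\qquad \|Pe_3-e_3\|\le4\rho.$$
Consequently, up to errors $O(\zeta)$, the following vectors lie in $\operatorname{span}\{e_3,e_4\}$ with the indicated coordinates:
$$
\begin{aligned}
Px/\rho&:\ (1,0),& Pa/\rho&:\ (\tau,\tau),\\
Py/\rho&:\ (1-\tau,-\tau),& Pb/\rho&:\ (-\tau^3/2,-\tau^2),\\
Pk/\rho&:\ (1+\theta\tau^3/2,\theta\tau^2),& Pc/\rho&:\ (\theta\tau^3/2,\theta\tau^2).
\end{aligned}
$$
Using $\kappa\tau=1/4$, the values of $q$ on the three displayed pairs are, respectively,
$$\frac\tau2,\qquad \frac{\tau^3}4+\frac{\tau^4}2-\frac{\tau^5}{16},\qquad \frac{\theta\tau^3}2-(\kappa-1)\theta^2\Big(\tau^4+\frac{\tau^6}4\Big).$$
Each is at least $\theta\tau^3/8$. Hence, for sufficiently small $\zeta$, the numbers $q(Px,Pa)$, $q(Py,Pb)$ and $q(Pk,Pc)$ are positive. For all $s,t$, it follows that
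$$q(U_sx-U_tx,\ U_sa-U_ta)=4\sin^2\Big(\frac{s-t}2\Big)\,q(Px,Pa)\ge0,\tag{3.7}$$
and likewise for $(y,b)$ and $(k,c)$.

Next, split the vectors $U_sx-U_ty$ and $U_sa-U_tb$ along $e_5$ and $e_5^\perp$. Their $e_5$-coordinates are $15\kappa\rho$ and $\rho$. The components of $a$ and $b$ in $e_5^\perp$ have norm at most $\rho$, and $\|U_sx-U_tx\|\le4\rho$. So the components of the two vectors in $e_5^\perp$ have norms at most $5\rho$ and $2\rho$. Therefore
$$q(U_sx-U_ty,\ U_sa-U_tb)\ge14\kappa\rho^2-10\rho^2-4\kappa\rho^2\ge0.\tag{3.8}$$

Finally, $a,b,c=O(\rho)$ and $d=e_1+O(\rho)$. By (3.5), each of $\langle a,d\rangle$, $\langle b,d\rangle$ and $\langle c,d\rangle$ is at most $-\frac12\rho^{3/2}+O(\rho^2)$. This is negative when $\rho_0$ is small. For $p=\ell d$ with $\ell$ large, we obtain
$$q(U_tx-p,U_ta)=q(x,a)-\ell\langle a,d\rangle\ge0\qquad(t\in\mathbb R),$$
and likewise for $(y,b)$ and $(k,c)$. Together with (3.7) and (3.8), this proves compatibility of
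$$\{(U_tx,U_ta),(U_ty,U_tb):t\in\mathbb R\}\cup\{(p,0)\}\quad\text{and}\quad\{(U_tk,U_tc):t\in\mathbb R\}\cup\{(p,0)\}.$$

Extend these sets to $G$ and $D$. Then $p\in\Theta$. By (R1), the orbit of $x$ is $x_n=U_{(n-1)t_0}x$, so $\|Gx_n\|=\|a\|>0$ for every $n$. Since $G$ is continuous and vanishes on $\Theta$, no subsequence converges strongly to a point of $\Theta$. This contradiction proves (3.6).

**Step 3.** We construct a sequence along which the rule sees only records covered by (3.6).

Take the curve $\omega$ of Lemma 2.2 in $H_0$. From now on, implied constants may depend on $\kappa$, $\theta$ and $\eta$, but not on the indices or on $s_1$. Choose $s_1\ge4$ so large that $e^{-s_1}\le\rho_0$; further lower bounds on $s_1$ will be imposed below. Put $R_1=1$ and $Q_1=I$.

Suppose that we have $s_n\ge s_1$, $R_n\in[1,2]$ and an orthogonal operator $Q_n$ of $H_0$. Write $\rho_n=e^{-s_n}$, $\omega_n=\omega(s_n)$ and $\omega_n'=\omega'(s_n)$, and set
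$$x_n=R_nQ_n\omega_n,\qquad g_n=-Q_n\big(\rho_n^{3/2}\omega_n+\eta\rho_n\omega_n'\big).\tag{3.9}$$
Define $a_n,b_n,c_n,y_n,k_n$ by (3.1), and let $\epsilon_n,\gamma_n$ be the values of the rule at (3.2).

Since $\omega_n'\perp\omega_n$, this record is an orthogonal image of the record of (3.4) with parameters $(R_n,\rho_n,w_n)$, where $w_n=\eta\rho_n\|\omega'_n\|\le\eta\rho_n$. Put
$$x_{n+1}=(1-\epsilon_n)x_n-\gamma_ng_n=Q_n(L_n\omega_n+\gamma_n\eta\rho_n\omega_n'),\qquad L_n=(1-\epsilon_n)R_n+\gamma_n\rho_n^{3/2}.$$
By (R1) and (3.6), $R_{n+1}:=\|x_{n+1}\|>R_n$. This forces $\gamma_n>0$ and $L_n^2\ge1-\rho_n^2$. In particular, $1/2\le L_n\le3$. Define
$$\ell_n=\frac{\gamma_n\eta\rho_n}{L_n}\in(0,2\rho_n],\qquad s_{n+1}=s_n+\ell_n.$$
Since $\gamma_n\rho_n\le3\ell_n/\eta$, we get
$$R_n<R_{n+1}\le L_n(1+\ell_n^2/2)\le R_n+O(\sqrt{\rho_n}\,\ell_n).\tag{3.10}$$

By Taylor's formula, the unit vector in the direction of $\omega_n+\ell_n\omega_n'$ differs from $\omega(s_{n+1})$ by $O(\ell_n^2)$. Let $V_n$ be a plane rotation of $H_0$ carrying $\omega(s_{n+1})$ to that unit vector, and put $Q_{n+1}=Q_nV_n$. Then $x_{n+1}=R_{n+1}Q_{n+1}\omega(s_{n+1})$, in agreement with (3.9), and
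$$\|Q_{n+1}-Q_n\|=O(\ell_n^2)=O(\sqrt{\rho_n}\,\ell_n).\tag{3.11}$$

For $n\le m$, put $\delta_{nm}=\min\{1,s_m-s_n\}$. Since $\ell_j\le1$,
$$\sum_{j=n}^{m-1}\sqrt{\rho_j}\,\ell_j\le e^{1/2}\int_{s_n}^{s_m}e^{-s/2}\,ds=O(\sqrt{\rho_n}\,\delta_{nm}).$$
Summing (3.10) and (3.11), we obtain
$$|R_m-R_n|+\|Q_m-Q_n\|=O(\sqrt{\rho_n}\,\delta_{nm}).\tag{3.12}$$
In particular, $R_m\le1+O(\sqrt{\rho_1})\le2$ if $s_1$ is large. The induction therefore continues indefinitely.

Moreover, $s_n\to\infty$. Otherwise, the triples $(R_n,\rho_n,w_n)$ would stay in a compact subset of the region in (3.6). There $\gamma$ is continuous and positive. Hence $\ell_n$ would be bounded away from zero, which is impossible for bounded $\{s_n\}$.

**Step 4.** We claim that, for large $s_1$, the sets
$$\{(x_n,a_n),(y_n,b_n):n\ge1\},\qquad\{(k_n,c_n):n\ge1\}\tag{3.13}$$
are compatible.

Fix $n\le m$, and write $\rho=\rho_n$ and $\delta=\delta_{nm}$. By (3.9), (3.12) and the bounds on $\omega,\omega',\omega''$,
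$$
\begin{aligned}
x_n-x_m&=R_nQ_n(\omega_n-\omega_m)+O(\sqrt\rho\,\delta),\\
g_n-g_m&=\eta Q_n(\rho_m\omega_m'-\rho_n\omega_n')+O(\rho^{3/2}\delta).
\end{aligned}\tag{3.14}
$$
The two main terms are $O(\delta)$ and $O(\rho\delta)$, respectively. By (2.2),
$$I_{nm}:=\langle x_n-x_m,g_n-g_m\rangle\ge\frac{\eta\rho\delta^2}{15s_n^2}-O(\rho^{3/2}\delta^2)\ge\rho^{3/2}\delta^2.\tag{3.15}$$
The last inequality holds for all $n\le m$ once $s_1$ is large, because $e^{s/2}/s^2\to\infty$.

The differences $a_n-a_m$, $b_n-b_m$ and $c_n-c_m$ are $O(\rho\delta)$. Also, $x_n-x_m\in H_0$ is orthogonal to $a_*$ and $b_*$. Thus
$$
\begin{aligned}
q(x_n-x_m,a_n-a_m)&=\tfrac12I_{nm}+O(\rho^2\delta^2),\\
q(y_n-y_m,b_n-b_m)&=\tfrac12I_{nm}+O(\rho^2\delta^2),\\
q(k_n-k_m,c_n-c_m)&=(1-\tfrac\theta2)I_{nm}+O(\rho^2\delta^2).
\end{aligned}
$$
By (3.15), all three are nonnegative for large $s_1$.

It remains to compare $(x_i,a_i)$ with $(y_j,b_j)$, where $\{i,j\}=\{n,m\}$. As $x_i-y_j=x_i-x_j+a_j$, we have
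$$q(x_i-y_j,a_i-b_j)=\tfrac12I_{nm}+q(a_j,a_i-b_j).$$
The vectors in the last term are $O(\rho)$, and replacing their indices by $n$ changes them by $O(\rho\delta)$. By (3.3), there is therefore a constant $M$ such that
$$q(a_j,a_i-b_j)\ge\rho^2-M\rho^2\delta\ge-\tfrac14M^2\rho^2\delta^2.$$
For large $s_1$, this is absorbed by (3.15). The claim follows.

**Step 5.** Finally, we show that the constructed sequence is a counterexample.

Extend the sets (3.13) to $G$ and $D$. By construction, $\{x_n\}$ is the sequence that the rule generates from $x_1$ for these data. It is bounded, so some subsequence converges weakly to a point $p$. Since $s_n\to\infty$, we have $a_n,c_n\to0$ and $k_n-x_n\to0$. Along the subsequence,
$$\kappa\|a_n-Gp\|^2\le\langle a_n-Gp,x_n-p\rangle\to0,\qquad \kappa\|c_n-Dp\|^2\le\langle c_n-Dp,k_n-p\rangle\to0.$$
Hence $Gp=Dp=0$, and $\Theta\ne\emptyset$.

On the other hand, (2.1) and (3.14) give
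$$\|x_n-x_m\|\ge5^{-1/2}-O(\sqrt{\rho_n})\qquad\text{whenever }s_m\ge s_n+1.$$
Thus $\{x_n\}$ has no Cauchy subsequence. This contradicts our initial assumption and completes the proof. ∎

The next proposition shows that strong convergence returns if we either restore the iteration counter or remove the extragradient correction. Part (i) is a variant of the result of [12]. Part (ii) uses the rule and argument of [9], truncated at zero to allow any initial point. We include both for comparison with Theorem 3.1.

**Proposition 3.2.** *Let $0<\lambda<\beta$, $\alpha\in[0,1)$, $\Theta\ne\emptyset$ and $x_1\in H$.*

(i) *If $\epsilon_n\in[0,1]$, $\epsilon_n\to0$, $\sum\epsilon_n=\infty$ and $\gamma_n=1-\epsilon_n$, then (1.1) converges strongly to $P_\Theta0$.*

(ii) *Replace $k_n$ in (1.1) by $\alpha u_n+(1-\alpha)y_n$, and denote the resulting mapping $x_n\mapsto Wk_n$ by $S_0$. Use the feedback rule*
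$$\epsilon=\frac1{1+\nu},\qquad\gamma=1-\epsilon,\qquad \nu=\max\Big\{0,\frac{\|S_0x\|^2-\|x\|^2}{\|x-S_0x\|^2}\Big\},\tag{3.16}$$
*with $(\epsilon,\gamma)=(0,1)$ when $S_0x=x$. Then $\{x_n\}$ converges strongly to a point of $\Theta$.*

*Proof.* (i) Put $z=P_\Theta0$. By (2.3), the sequence is bounded, and (2.4) holds for this $z$. Fix $\delta>0$. By Lemma 2.3, there is $E_0>0$ such that $\sigma_n\le\delta$ for all large $n$ with $E(x_n)\le E_0$. For large $n$ with $E(x_n)>E_0$, we have $\epsilon_n\sigma_n\le(1-\epsilon_n)c_0E_0$. In both cases, (2.3) and (2.4) give
$$\|x_{n+1}-z\|^2\le(1-\epsilon_n)\|x_n-z\|^2+\epsilon_n\delta.$$
Hence $\limsup\|x_n-z\|^2\le\delta$, and $\delta$ was arbitrary.

(ii) The mapping $S_0$ is a composition of averaged mappings whose common fixed point set is $\Theta$. It is therefore nonexpansive, with $\operatorname{Fix}(S_0)=\Theta$. We may assume that $g_n:=x_n-S_0x_n\ne0$ for all $n$.

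If $\nu_n=0$, then $x_{n+1}=0$ and $\nu_{n+1}=1$. If $\nu_n>0$, expanding the square and using (3.16) gives $\|x_{n+1}-x_n\|=\|x_{n+1}\|/\nu_n$. Consequently,
$$\|g_{n+1}+x_{n+1}/\nu_n\|=\|S_0x_n-S_0x_{n+1}\|\le\|x_{n+1}\|/\nu_n.$$
Thus $-2\langle g_{n+1},x_{n+1}\rangle\ge\nu_n\|g_{n+1}\|^2$, which means that $\nu_{n+1}\ge\nu_n+1$. In either case, we conclude that $\epsilon_n\le1/n$.

For $p\in\Theta$ and $n\ge2$, the inequality $\|S_0x_n-p\|\le\|x_n-p\|$ yields $\nu_n\|g_n\|^2\le2\|p\|\|g_n\|$. So $\|g_n\|\le4\|p\|\epsilon_n$, and Lemma 2.4 applies. ∎

**Corollary 3.3.** *Let $H$ be infinite-dimensional and $L>0$. Let $\mathcal Q_L$ be the class of $L$-Lipschitz quasi-nonexpansive mappings $S:H\to H$ for which $I-S$ is demiclosed at zero. Consider feedback rules depending only on $(x_n,Sx_n)$. There is such a rule for which*
$$x_{n+1}=(1-\epsilon_n-\gamma_n)x_n+\gamma_nSx_n$$
*converges strongly to a fixed point, for every $S\in\mathcal Q_L$ and every $x_1\in H$, if and only if $L\le1$.*

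*Proof.* For $L\le1$, use (3.16), since its convergence proof needs only nonexpansiveness and a fixed point.

For $L>1$, apply Theorem 3.1 with $\lambda/\beta<\min\{1,L-1\}$. The mapping $S:x\mapsto Wk$ is $(1+\lambda/\beta)$-Lipschitz. By (2.3), it is quasi-nonexpansive with $\operatorname{Fix}(S)=\Theta$. If $\{z_j\}$ is bounded and $z_j-Sz_j\to0$, then (2.3) gives $E(z_j)\to0$. So $I-S$ is demiclosed at zero by Lemma 2.3, and $S\in\mathcal Q_L$. ∎

**Remark 3.4.** Let $0<\lambda<\beta$. Theorem 3.1 fails in finite dimensions, where (2.3) shows that the rule $(\epsilon,\gamma)=(0,1)$ succeeds. It also fails if one number may be stored, since $\epsilon_{n+1}=\epsilon_n/(1+\epsilon_n)$ with $\epsilon_1\in(0,1]$ satisfies Proposition 3.2(i).

As in [1], convergence is required from every initial point. We make no assertion about rules that must start at the anchor, about nonconvex weights such as those in Haugazeau's method [13], or about feedback choices of $\lambda$ and $\alpha$.

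## 4. Application to an Optimization Problem

In this section, we return to (1.2). Let $h:H\to(-\infty,\infty]$ be proper, convex and lower semicontinuous, and assume that it has a minimizer. Consider
$$u_n=\operatorname{prox}_hx_n,\qquad x_{n+1}=(1-\epsilon_n-\gamma_n)x_n+\gamma_nu_n,\tag{4.1}$$
where the convex weights are functions of $(x_n,u_n)$. Scheme (1.2) is the case $\epsilon_n=\gamma_n=1/2$. The assertion in [1] combines strong convergence with selection of the minimum norm solution. With everywhere continuous weights, only the first property can be guaranteed.

**Theorem 4.1.** *Let $H\ne\{0\}$.*

(i) *If the weights are continuous on $H\times H$, there are $h$ and $x_1$ for which $\{u_n\}$ does not converge strongly to the minimum norm minimizer.*

(ii) *For every $h$ as above and every $x_1$, the continuous weights*
$$\epsilon(x,u)=\frac{\|x-u\|}{1+\|x-u\|+2\|u\|},\qquad\gamma=1-\epsilon,$$
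*make $\{x_n\}$ and $\{u_n\}$ converge strongly to a minimizer.*

*Proof.* (i) Fix $z\ne0$. If $\epsilon(z,z)=0$, take $h=0$ and $x_1=z$. Then $u_n=z$ for all $n$, whereas the minimum norm minimizer is $0$.

If $\epsilon(z,z)>0$, take $h=\frac12\|\cdot-z\|^2$, so that $u_n=(x_n+z)/2$. Convergence of $u_n$ to $z$ would imply $x_n\to z$. Passing to the limit in (4.1) would give $\epsilon(z,z)z=0$, a contradiction.

(ii) The Moreau envelope $h_1$ of $h$ is bounded below and has the $1$-Lipschitz gradient $I-\operatorname{prox}_h$. Put $g_n=x_n-u_n$. Then $x_{n+1}-x_n=-g_n-\epsilon_nu_n$ and $\|\epsilon_nu_n\|\le\|g_n\|/2$. Hence
$$h_1(x_{n+1})\le h_1(x_n)-\tfrac12\|g_n\|^2+\tfrac12\|\epsilon_nu_n\|^2\le h_1(x_n)-\tfrac38\|g_n\|^2.$$
It follows that $g_n\to0$ and $\epsilon_n\to0$. The iterates are bounded by Lemma 2.4, so $\|g_n\|=O(\epsilon_n)$. The same lemma now gives the conclusion. ∎
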